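\documentclass[final,leqno]{siamltex}

\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\finish}{\begin{flushright}$\Box$\end{flushright}}

\title{A sharp threshold for regularized LTI system identification from random samples under arbitrary bounded inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we ask when $\ell$ noisy output samples suffice to learn the response of a stable continuous time linear time invariant (LTI) system to a known input that is bounded but otherwise arbitrary. The system starts from rest, the sampling instants are independent and uniform, the noise is Gaussian, and the loss is the mean square output error over the whole experiment. We show that a class of systems with bounded gain can be learned uniformly over inputs if and only if its frequency responses have finite uniform entropy. For regularized least squares, we find a sharp threshold. Let the regularizing norm be the gain plus the $p$-variation of the Nyquist curve. The minimax rate on its unit ball is $\ell^{-2/(2+p)}$ for every $p\geq 1$. If $p<2$, regularization attains this rate, with constants and tuning that do not depend on the input, its duration, or the poles. If $p\geq 2$, a fast binary chirp drives the estimated frequency response to zero, whatever the regularization parameter. We also study kernel learning over all time scales. It is uniformly consistent on its norm balls for every continuous stable kernel. For the exponential, TC, and stable spline kernels it attains the optimal rate $\ell^{-2/3}$, whereas linear estimators cannot improve on $\ell^{-1/2}$.
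\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{A sharp threshold for regularized identification}{A sharp threshold for regularized identification}

\section{Introduction}

Regularization in a Reproducing Kernel Hilbert Space (RKHS) has become a standard way to estimate impulse responses \cite{Pillonetto10,Chen14,Bisiacco20}. Dinuzzo \cite{Dinuzzo15} developed it for continuous time systems observed at finitely many irregular instants, and proposed to learn a mixture of kernels with different decay rates. The method was tested with a binary input and uniformly random sampling instants, but no error bound was given. It is not evident that a general bound can exist. The input may switch any number of times between two samples, and the modes of the system may be arbitrarily fast or slow.

Two lines of research come close to this question. The first gives finite sample bounds in discrete time, for frequency response measurements \cite{Shah12}, for random inputs \cite{Sarkar19,Lee20,Sun22}, or for arbitrary inputs when every output value is observed \cite{Hazan17}. The second applies Vapnik-Chervonenkis (VC) theory to linear systems \cite{DasGupta96,Kuusela04}. In continuous time, the VC dimension is infinite already for first order systems. For this reason, Kuusela, Ocone and Sontag \cite{Kuusela04} restrict the inputs to $k$ frequency components, and their bounds grow with $\log k$. Similarly, the general bounds for learning a combination of $m$ kernels grow with $\log m$ \cite{Cortes10}.

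In this paper, we show that random sampling instants make such restrictions unnecessary. We first characterize the classes of bounded gain that can be learned uniformly over bounded inputs (Theorem \ref{THM1}). The estimator used for this purpose is built from the spectrum of the input, so the result says nothing about least squares. Our central contribution is a sharp threshold for the latter, in terms of the $p$-variation of the Nyquist curve. Regularization is minimax optimal for $p<2$ (Theorem \ref{THM3}). It fails completely for $p\geq2$ (Theorem \ref{THM4}), although the corresponding classes remain learnable (Theorem \ref{THM2}). Finally, we prove that the decay rates in the kernel learning method of \cite{Dinuzzo15}, suitably normalized, can range over the whole half line, and we find the resulting rate for the standard kernels (Theorem \ref{THM5}).

Several ingredients are borrowed. Theorem \ref{THM1} uses the classical entropy method \cite{Benedek91,Yang99}. For functions sampled directly on the real line, Dudley \cite{Dudley92} proved that $p$-variation balls with $p<2$ are uniform Donsker classes. The exponents $2/3$ and $1/2$ are familiar from total variation regression \cite{Mammen97,Donoho98}. These results do not apply here, because each output sample mixes all frequencies. We handle this by chaining over frequency bands and using the variation norm Carleson theorem \cite{Oberlin12}. The pairing of $p$-variation multipliers with frequency decompositions goes back to \cite{Coifman88,Oberlin12}, and chirps are a classical source of counterexamples in Fourier analysis.

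\section{Identification from randomly sampled outputs}

A \emph{system} is a real function $h\in L^1(\R)$ that vanishes for negative times. Its \emph{gain} is $\|h\|_1$, the usual BIBO gain. An \emph{input} consists of a duration $T>0$ and a measurable function $u:\R\to[-1,1]$ that vanishes outside $[0,T]$. It is \emph{binary} if it takes the values $\pm1$ on $[0,T]$, with finitely many switches. We know $u$ and observe the pairs $(t_i,y_i)$, where
\[
y_i=(h_0\ast u)(t_i)+\sigma\epsilon_i,\qquad i=1,\ldots,\ell .
\]
Here $h_0$ is the true system, $\sigma>0$, the $t_i$ are uniform on $[0,T]$, the $\epsilon_i$ are standard Gaussian, and all these variables are independent. For a system $g$, we write
\[
\|g\|_u^2=\frac1T\int_0^T(g\ast u)(t)^2dt,\qquad
\|g\|_{\bt}^2=\frac1\ell\sum_{i=1}^{\ell}(g\ast u)(t_i)^2 .
\]
Both seminorms are bounded by $\|g\|_1$. Since the input need not excite the system, we measure errors in $\|\cdot\|_u$. The minimax risk of a class $\mathcal F$ under the worst input is
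\[
R_\ell(\mathcal F)=\sup_{T,u}\ \inf_{h^*}\ \sup_{h_0\in\mathcal F}\E\|h^*-h_0\|_u^2 ,
\]
where the infimum runs over all estimators. We call $\mathcal F$ \emph{learnable} if $R_\ell(\mathcal F)\to0$.

The randomness of the instants cannot be dropped. If they are fixed, consider an input that vanishes on a short interval before each $t_i$ and equals one elsewhere. A sufficiently fast first order system with unit gain is then almost invisible in the samples, although its output is close to one most of the time.

We denote by $|\cdot|_q$ the $\ell^q$ norm of a vector, and by $\|\cdot\|_{k,\Pb}$ the $L^k$ norm of a random variable. The letters $c,C$ stand for positive constants that may change from line to line. They never depend on $\ell$, $T$, or $u$.

\subsection{Regularization}

Let $\|\cdot\|_*$ be a norm on a linear space $\mathcal X$ of systems, and let $\lambda>0$. We consider the problem
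\begin{equation}\label{EQ1}
\inf_{h\in\mathcal X}J(h),\qquad J(h)=\sum_{i=1}^{\ell}\big(y_i-(h\ast u)(t_i)\big)^2+\lambda\|h\|_*^2 .
\end{equation}
The infimum need not be attained. For $\tau\geq0$, we say that $h^*$ is a \emph{$\tau$-solution} if $J(h^*)\leq\inf J+\lambda\tau^2$. All estimators are understood to be measurable.

\subsection{Frequency responses}

Let $\hat h(\xi)=\int h(t)e^{-i\xi t}dt$, and let $\|\cdot\|_\rho$ denote the norm of $L^2(\rho)$. The measure $|\hat u(\xi)|^2d\xi/(2\pi T)$ has mass at most one. We say that a probability measure $\rho$ on $\R$ \emph{dominates} the input if it has no atoms and is at least as large as this measure. Such a $\rho$ always exists, and Plancherel's theorem gives
\begin{equation}\label{EQ2}
\|g\|_u\leq\|\hat g\|_\rho .
\end{equation}
Conversely, every probability measure arises in the limit from binary inputs.

\begin{lem}\label{LEM1}
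Let $\mathcal V$ be a finite dimensional space of systems, $\rho$ a probability measure on $\R$, and $0<a\leq1$. There is a sequence of binary inputs along which $\|g\|_u^2\to\frac{a^2}{2}\|\hat g\|_\rho^2$ for every $g\in\mathcal V$.
\end{lem}

A change of time scale acts on systems by $(D_\omega h)(t)=\omega h(\omega t)$, $\omega>0$. It preserves the gain and replaces $\hat h(\xi)$ with $\hat h(\xi/\omega)$.

\section{Learnable classes of systems}

Let $N(\delta,\mathcal F,\rho)$ be the smallest size of a subset of $\mathcal F$ that approximates every member of $\mathcal F$ within $\delta$ in the distance $\|\hat h_1-\hat h_2\|_\rho$. The \emph{uniform entropy} of the frequency responses is
\[
\mathcal E_{\mathcal F}(\delta)=\sup_\rho\ \log N(\delta,\mathcal F,\rho),
\]
where $\rho$ ranges over all probability measures on $\R$.

\begin{thm}\label{THM1}
Let every system in $\mathcal F$ have gain at most $B$. There are absolute constants such that, for $0<\delta\leq B$,
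\[
c\min\left\{\delta^2,\ \frac{\sigma^2\mathcal E_{\mathcal F}(\delta)}{\ell\log(4B/\delta)}\right\}
\leq R_\ell(\mathcal F)\leq
C\left(\delta^2+\frac{(\sigma^2+B^2)\mathcal E_{\mathcal F}(\delta)}{\ell}\right).
\]
In particular, $\mathcal F$ is learnable if and only if $\mathcal E_{\mathcal F}(\delta)<+\infty$ for all $\delta>0$.
\end{thm}

This lower bound, like all those below, is obtained with binary inputs. The condition is the usual one for distribution-free learning \cite{Alon97}, but it is imposed on functions of the frequency rather than on functionals of the input. This is why an infinite VC dimension is no obstacle.

\subsection{Delay}

In \cite{Dinuzzo15}, both the decay rate and the delay are proposed as parameters to be estimated. Theorem \ref{THM1} puts a limit on doing both at once. For any system $\phi\neq0$, the class
\[
\{(D_\omega\phi)(\cdot-d):\ \omega>0,\ 0\leq d\leq1\}
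\]
is not learnable. Indeed, suppose that $|\hat\phi|\geq\kappa>0$ on $[a,b]$, and let $\rho$ be uniform on $[\omega a,\omega b]$. For any finite set of delays, the corresponding systems are at mutual distances larger than $\kappa$ once $\omega$ is large enough. Hence $\mathcal E_{\mathcal F}(\kappa/2)=+\infty$.

\subsection{Variation of the Nyquist curve}

For $1\leq p<\infty$, the $p$-variation of a function $F$ over an interval $I$ is
\[
V_p(F;I)=\sup_{\xi_0<\cdots<\xi_n\ \mathrm{in}\ I}\Big(\sum_{k=1}^n|F(\xi_k)-F(\xi_{k-1})|^p\Big)^{1/p}.
\]
We write $V_p(F)=V_p(F;\R)$, so that $V_1(\hat h)$ is the length of the Nyquist curve. Since $\hat h$ vanishes at infinity, we have $\sup|\hat h|\leq V_p(\hat h)$. Define
\[
\|h\|_{(p)}=\|h\|_1+V_p(\hat h),\qquad \mathcal B_p=\{h:\|h\|_{(p)}\leq1\}.
\]
This norm is invariant under $D_\omega$, so it imposes neither a stability margin nor a bandwidth. For example, $h(t)=\omega e^{-\omega t}$ satisfies $\|h\|_{(p)}\leq1+\pi$ for all $\omega>0$.

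\begin{lem}\label{LEM2}
For $1\leq p<\infty$ and $0<\delta\leq1$, we have $\mathcal E_{\mathcal B_p}(\delta)\leq C\delta^{-p}$, where $C$ depends only on $p$.
\end{lem}

\begin{thm}\label{THM2}
For $1\leq p<\infty$, with constants that depend only on $p$ and $\sigma$,
\[
c\,\ell^{-2/(2+p)}\leq R_\ell(\mathcal B_p)\leq C\,\ell^{-2/(2+p)} .
\]
\end{thm}

\section{A threshold for regularization}

The value $p=2$ plays no role in Theorem \ref{THM2}. In this section, we show that it decides the behavior of problem (\ref{EQ1}).

\subsection{Regularization is optimal below quadratic variation}

We measure how well a class $\mathcal A$ of systems can fit noise by
\[
\Lambda(\mathcal A)=\Big\|\sup_{g\in\mathcal A}|Z(g)|\Big\|_{3,\Pb},\qquad
Z(g)=\frac1\ell\sum_{i=1}^{\ell}\epsilon_i\,(g\ast u)(t_i).
\]
Entropy in $L^2(\rho)$ does not control this quantity, since an output with little energy may be large at every sampling instant. The following inequality is the main step of the paper.

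\begin{lem}\label{LEM3}
Let $1\leq p<2$, let $\rho$ dominate the input, and let $\ell^{-1/(2+p)}\leq\delta\leq1$. The class $\mathcal A_\delta=\{g:\|g\|_{(p)}\leq2,\ \|\hat g\|_\rho\leq\delta\}$ satisfies
\[
\Lambda(\mathcal A_\delta)\leq C\,\delta^{1-p/2}\,\ell^{-1/2},
\]
where $C$ depends only on $p$.
\end{lem}

It leads to an error bound for every regularizer that is at least as strong as $\|\cdot\|_{(p)}$.

\begin{thm}\label{THM3}
Let $1\leq p<2$, and assume that $\|h\|_{(p)}\leq A\|h\|_*$ on $\mathcal X$. Set $\nu=\ell^{-2/(2+p)}$ and $\lambda=\ell\nu$. For every input, every system $h_0$, and every $\bar h\in\mathcal X$, any $\tau$-solution of (\ref{EQ1}) satisfies
\begin{equation}\label{EQ3}
\E\|h^*-h_0\|_u^2\leq C\left(\|h_0-\bar h\|_u^2+\frac{\|h_0-\bar h\|_1^2}{\ell}+\big(\sigma^2+\tau^2+\|\bar h\|_*^2\big)\,\nu\right),
\end{equation}
where $C$ depends only on $p$ and $A$.
\end{thm}

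If $h_0\in\mathcal X$, we can take $\bar h=h_0$. Thus, regularization with $\|\cdot\|_{(p)}$ attains the rate of Theorem \ref{THM2}. The choice $\lambda=\ell^{p/(2+p)}$ uses no information about the input, the noise level, or the size of $h_0$.

\subsection{Regularization fails from quadratic variation on}

Let $T=1$, and consider the binary chirp $u_N(t)=\sgn\cos(Nt^2)$, with $\sgn0=1$. With this input, arbitrary data can be interpolated at almost no cost in quadratic variation.

\begin{lem}\label{LEM4}
Let $t_1,\ldots,t_\ell\in(0,1]$ be linearly independent over $\mathbb Q$, and let $\eta>0$. For all sufficiently large $N$ and every $v\in\R^\ell$, there is a system $g$ such that
\[
(g\ast u_N)(t_i)=v_i\quad\forall i,\qquad \|g\|_1\leq|v|_\infty,\qquad V_2(\hat g)\leq\eta\,|v|_\infty .
\]
\end{lem}

\begin{thm}\label{THM4}
Let $2\leq p<\infty$, and let $\|\cdot\|_*=\|\cdot\|_{(p)}$ on the space where this norm is finite. Fix $\ell$ and $0<\eta\leq1$. For almost every choice of the instants, the following holds with input $u_N$ for all sufficiently large $N$: for every $y\in\R^\ell$ and every $\lambda>0$, any $\tau$-solution of (\ref{EQ1}) satisfies
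\[
\sup_\xi\big|\widehat{h^*}(\xi)\big|\leq2\eta\,|y|_2+2\tau .
\]
Consequently, there are true systems $h_N(t)=\omega_Ne^{-\omega_Nt}$ such that, for any fixed $\tau\leq1/2$ and any rule for choosing $\lambda$,
\[
\liminf_{N\to\infty}\ \E\|h^*-h_N\|_{u_N}^2\geq(1-2\tau)^2 .
\]
\end{thm}

The estimate $h^*=0$ has error at most one on these systems. Hence, for every sample size, solving (\ref{EQ1}) accurately is no better in the worst case than ignoring the data. In ordinary regression, least squares can have a suboptimal rate on classes of large entropy \cite{Birge93}, but it remains consistent on bounded classes of finite uniform entropy. Here consistency itself is lost.

\section{Optimizing the kernel over all time scales}

Let $K\neq0$ be a continuous positive semidefinite kernel on $[0,+\infty)^2$, with RKHS $\mathcal H$. Assume that $K$ is \emph{stable}, which means that $\mathcal H\subset L^1$. For a finitely supported probability measure $\mu$ on $(0,+\infty)$, let $\mathcal H_\mu$ be the RKHS of
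\[
K_\mu(t_1,t_2)=\int\omega^2K(\omega t_1,\omega t_2)\,d\mu(\omega).
\]
We consider the kernel learning problem
\begin{equation}\label{EQ4}
\inf_\mu\ \min_{h\in\mathcal H_\mu}\left(\sum_{i=1}^\ell\big(y_i-(h\ast u)(t_i)\big)^2+\lambda\|h\|_{\mathcal H_\mu}^2\right).
\end{equation}
This is the problem proposed in \cite{Dinuzzo15}, with the square loss and two changes. The rates are not confined to a compact set, and the basis kernels are weighted so that their unit balls have the same gain.

The map $D_\omega$ is an isometry from $\mathcal H$ onto the RKHS of $\omega^2K(\omega t_1,\omega t_2)$. By the standard formula for convex combinations of kernels \cite{Micchelli05},
\begin{equation}\label{EQ5}
\|h\|_K:=\inf_\mu\|h\|_{\mathcal H_\mu}=\inf\Big\{\sum_j\|h_j\|_{\mathcal H}:\ h=\sum_jD_{\omega_j}h_j\Big\},
\end{equation}
where the sums are finite. Therefore, (\ref{EQ4}) is problem (\ref{EQ1}) with $\|\cdot\|_*=\|\cdot\|_K$. Let $\mathcal B_K$ denote the unit ball of this norm.

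We call an estimator \emph{linear} if $h^*=\sum_iy_iw_i$, where the systems $w_i$ do not depend on $y$. This includes regularized least squares in any RKHS, when the kernel and $\lambda$ are chosen from the input and the sampling instants.

\begin{thm}\label{THM5}
Let $K\neq0$ be a continuous stable kernel.
\begin{enumerate}
\item[(a)] There is a sequence $\nu_\ell\to0$ such that, with $\lambda=\ell\nu_\ell$, every $\tau$-solution of (\ref{EQ4}) satisfies (\ref{EQ3}) with $\nu=\nu_\ell$, for all inputs. The sequence and the constant depend only on $K$.
\item[(b)] If $V_1(\hat h)<+\infty$ for every $h\in\mathcal H$, we can take $\nu_\ell=\ell^{-2/3}$.
\item[(c)] We have $R_\ell(\mathcal B_K)\geq c\,\ell^{-2/3}$. If only linear estimators are allowed, the minimax risk is at least $c\,\ell^{-1/2}$. Here $c$ depends only on $K$ and $\sigma$.
\end{enumerate}
\end{thm}

\subsection{Examples}

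Consider the exponential kernel $e^{-(t_1+t_2)}$, the TC kernel $e^{-\max\{t_1,t_2\}}$, or the cubic stable spline kernel \cite{Pillonetto10}. As in \cite{Dinuzzo15}, each may be multiplied by $(t_1t_2)^k$, $k\in\mathbb N$, to raise the relative degree. In all these cases, every $h\in\mathcal H$ has the form
\[
h(t)=t^kf(e^{-t}),\qquad f(0)=0,\quad f'\in L^2(0,1).
\]
The function $t\,h(t)$, extended by zero, then belongs to $L^2(\R)$ together with its derivative. Its Fourier transform $i\hat h'$ is therefore integrable. Thus part (b) applies, and kernel learning with $\lambda=\ell^{1/3}$ has the optimal rate on $\mathcal B_K$.

For these kernels, the space $\mathcal X$ contains $t^ke^{-\omega t}$ for all $\omega>0$. It is therefore dense in $L^1(0,+\infty)$, by uniqueness of the Laplace transform. By (\ref{EQ3}), with $\tau$ fixed, the error tends to zero for \emph{every} stable system $h_0$, uniformly over inputs.

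Theorem \ref{THM3} also covers the nuclear norm of the Hankel operator. Given its spectral decomposition $h(s+t)=\sum_k\gamma_kv_k(s)v_k(t)$, integration along the lines where $s+t$ is constant yields $t\,h(t)=\sum_k\gamma_k(v_k\ast v_k)(t)$. Hilbert's inequality gives $\|h\|_1\leq\pi\sum_k|\gamma_k|$, and Plancherel's theorem gives $V_1(\hat h)\leq2\pi\sum_k|\gamma_k|$. So the theorem applies with $p=1$ and $A=3\pi$.

\section{Summary}

With random sampling instants, the geometry of the frequency responses determines whether a class of bounded gain is learnable under all bounded inputs. Regularization by the gain and the $p$-variation of the Nyquist curve achieves the optimal rate exactly when $p<2$. A continuous stable kernel can be optimized over all time scales without losing uniform consistency, and for the standard kernels this is rate optimal and faster than any linear method. The guarantees concern the output over the duration of the experiment. We have not addressed the computational cost of finding a $\tau$-solution.

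\appendix

\section{Proofs}

We first list the published results that we use, and then prove three auxiliary lemmas. Suprema over classes of systems can be restricted to countable $L^1$-dense subsets, so they are measurable.

\begin{enumerate}
\item[(T1)] \emph{Variation norm Carleson theorem} \cite{Oberlin12}. Let $2<q<\infty$ and $2\leq k<\infty$. For $f\in L^2(\R)\cap L^k(\R)$, put $S_\xi f(t)=\frac1{2\pi}\int_0^\xi\hat f(\zeta)e^{i\zeta t}d\zeta$. The $q$-variation of $\xi\mapsto S_\xi f(t)$, as a function of $t$, has $L^k$ norm at most $C_{q,k}\|f\|_k$.

\item[(T2)] \emph{Young's inequality} \cite{Young36}. If $F,S$ are continuous on a compact interval $I$, with finite $p$- and $q$-variation respectively, and $1/p+1/q>1$, then for any $x\in I$,
\[
\Big|\int_I(F-F(x))\,dS\Big|\leq C_{p,q}V_p(F;I)V_q(S;I).
\]

\item[(T3)] \emph{Moment inequalities} \cite[Chapter 6]{Ledoux91}. Let $U_i$ be independent and centered. If they are scalar and $q\geq2$, Rosenthal's inequality states that
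\[
\E\Big|\sum_iU_i\Big|^q\leq C_q\Big(\big(\sum_i\E|U_i|^2\big)^{q/2}+\sum_i\E|U_i|^q\Big).
\]
For any norm $|\cdot|$ and $k\geq2$, the Hoffmann-J{\o}rgensen inequality states that
\[
\Big\|\,\big|\sum_iU_i\big|\,\Big\|_{k,\Pb}\leq C_k\Big(\E\big|\sum_iU_i\big|+\big\|\max_i|U_i|\big\|_{k,\Pb}\Big).
\]

\item[(T4)] \emph{Symmetrization, contraction, and comparison of random signs with Gaussians} \cite[Chapters 4 and 6]{Ledoux91}. If all gains in $\mathcal A$ are at most $B$, these give
\[
\Big\|\sup_{g\in\mathcal A}\big|\|g\|_\bt^2-\|g\|_u^2\big|\Big\|_{3,\Pb}\leq CB\Lambda(\mathcal A).
\]

\item[(T5)] \emph{Entropy bounds} \cite[Theorems 2.7.1 and 2.7.5]{Vaart96}. Let $0<\delta\leq1$. The functions $[0,1]\to[-1,1]$ with H\"older exponent $1/p$ and constant one have a $\delta$-net in the uniform norm of log-size at most $C_p\delta^{-p}$. For any probability measure $\rho$, the nondecreasing functions $\R\to[0,1]$ have a $\delta$-net in $L^2(\rho)$ of log-size at most $C/\delta$.

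\item[(T6)] \emph{Testing and packing bounds} \cite[Chapter 2]{Tsybakov09}. If $n\geq2$ distributions have pairwise Kullback-Leibler divergences at most $\frac12\log n$, every test among them has maximal error probability at least an absolute constant. (Use Fano's inequality for $n\geq5$, and the two point bound otherwise.) For $m\geq8$, there is a set $\mathcal C_m\subset\{0,1\}^m$ of at least $2^{m/8}$ vectors with pairwise Hamming distances at least $m/8$.
\end{enumerate}

\begin{lem}\label{LEM5}
Let $\mathcal G$ consist of $n$ systems with gain at most $2B$, and let $s>0$. Put $\kappa=1/(16(s^2+B^2))$ and
\[
M=\max_{g\in\mathcal G}\left(\tfrac1{16}\|g\|_u^2-\tfrac14\|g\|_\bt^2+2sZ(g)\right).
\]
Then $\E M\leq\log n/(\kappa\ell)$ and $\|\max\{M,0\}\|_{3,\Pb}\leq C(1+\log n)/(\kappa\ell)$.
\end{lem}

\textbf{Proof of Lemma \ref{LEM5}:} Let $f=(g\ast u)(t_1)$. We integrate over $\epsilon_1$ and then use $e^{-x}\leq1-x/2$ on $[0,1]$:
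\[
\E e^{\kappa(2s\epsilon_1f-f^2/4)}\leq\E e^{-\kappa f^2/8}\leq e^{-\kappa\|g\|_u^2/16}.
\]
By independence, $\E e^{\kappa\ell M}\leq n$. Both claims follow.
\finish

\begin{lem}\label{LEM6}
Suppose that $\mathcal F$ contains $n\geq2$ systems whose frequency responses have pairwise distances in $[\delta,4\delta]$ in $L^2(\rho)$, for some probability measure $\rho$. Then $R_\ell(\mathcal F)\geq c\min\{\delta^2,\sigma^2\log n/\ell\}$, with an absolute constant.
\end{lem}

\textbf{Proof of Lemma \ref{LEM6}:} Define $a$ by $a^2\delta^2=\min\{\delta^2,\sigma^2\log n/(9\ell)\}$. Lemma \ref{LEM1} provides a binary input for which all pairwise distances in $\|\cdot\|_u$ lie in $[a\delta/2,3a\delta]$. The divergence between the laws of the data under $h$ and $h'$ is $\ell\|h-h'\|_u^2/(2\sigma^2)\leq\frac12\log n$. Apply (T6) to the test that selects the system closest to the estimate.
\finish

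\begin{lem}\label{LEM7}
Let
\[
Q=\sup_{\|g\|_*\leq1}\left(\tfrac1{32}\|g\|_u^2-\tfrac12\|g\|_\bt^2+2|Z(g)|\right).
\]
If $\|Q\|_{3,\Pb}\leq C_1\nu$ and $\lambda=\ell\nu$, then every $\tau$-solution of (\ref{EQ1}) satisfies (\ref{EQ3}), with a constant that depends only on $C_1$.
\end{lem}

\textbf{Proof of Lemma \ref{LEM7}:} By homogeneity, assume that $\sigma^2+\tau^2+\|\bar h\|_*^2=1$. Put $g=h^*-\bar h$, $b=h_0-\bar h$, and $a=\max\{1,\|g\|_*\}$, so that $\|h^*\|_*\geq a-1$. From $J(h^*)\leq J(\bar h)+\lambda\tau^2$, we get
\[
\|g\|_\bt^2+\nu(a-1)^2\leq2|Z(g)|+2\|b\|_\bt\|g\|_\bt+\nu .
\]
The definition of $Q\geq0$, applied to $g/a$, gives
\begin{equation}\label{EQ6}
2|Z(g)|\leq aQ+\tfrac12\|g\|_\bt^2,\qquad \tfrac1{32}\|g\|_u^2\leq a^2Q+\tfrac12\|g\|_\bt^2 .
\end{equation}
The first of these inequalities implies
\[
\tfrac14\|g\|_\bt^2+\nu(a-1)^2\leq aQ+\nu+4\|b\|_\bt^2 .
\]
In particular, $a^2\leq(2+Q/\nu)^2+8\|b\|_\bt^2/\nu$. The second inequality in (\ref{EQ6}) now yields
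\[
\tfrac1{32}\|g\|_u^2\leq3a^2Q+2\nu+8\|b\|_\bt^2\leq C\nu(1+Q/\nu)^3+C(1+Q/\nu)\|b\|_\bt^2 .
\]
By independence, $\E\|b\|_\bt^4\leq(\|b\|_u^2+\|b\|_1^2/\ell)^2$. Take expectations, apply the Cauchy-Schwarz inequality to the last term, and use $h^*-h_0=g-b$.
\finish

\textbf{Proof of Lemma \ref{LEM1}:} By polarization, it suffices to treat finitely many $g$. The functions $|\hat g|^2$ are even, bounded, and continuous. By approximation, we may assume that $\rho$ has masses $\rho_j$ at finitely many points $\xi_j>0$. Divide $[0,T]$ into consecutive segments of lengths $\rho_jT$, and let $u(t)=a\cos(\xi_jt)$ on the $j$-th segment. At distance $r$ from the start of that segment,
\[
\big|(g\ast u)(t)-a\operatorname{Re}\big(\hat g(\xi_j)e^{i\xi_jt}\big)\big|\leq2\int_r^{\infty}|g| .
\]
Hence $\|g\|_u^2\to\frac{a^2}2\|\hat g\|_\rho^2$ as $T\to\infty$. For fixed $T$, pulse width modulation gives binary inputs that converge to $u$ in the weak-$*$ topology of $L^\infty$. The corresponding outputs converge pointwise and boundedly. A diagonal choice concludes the proof.
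\finish

\textbf{Proof of Theorem \ref{THM1}:} For the upper bound, let $\rho$ dominate the input, and let $h^*$ minimize the sum of squares over a minimal $\delta$-net of $\mathcal F$. By (\ref{EQ2}), the net contains a nonrandom $h_1$ with $\|h_1-h_0\|_u\leq\delta$. Put $g=h^*-h_0$ and $g_1=h_1-h_0$. Let $M$ be as in Lemma \ref{LEM5}, for the net translated by $-h_0$ and $s=\sigma$. Then
\[
\tfrac1{16}\|g\|_u^2\leq M+\|g\|_\bt^2-2\sigma Z(g)\leq M+\|g_1\|_\bt^2-2\sigma Z(g_1).
\]
Taking expectations gives the claim.

For the lower bound, fix $\rho$ with $N(\delta,\mathcal F,\rho)\geq2$, and let $r=\lceil\log_2(2B/\delta)\rceil$. Let $P_k$ be the supremum of the sizes of subsets of $\mathcal F$ with pairwise distances in $[2^k\delta,2^{k+2}\delta]$. A ball of radius $2^{k+1}\delta$ in $\mathcal F$ is covered by $P_k$ balls of radius $2^k\delta$, and one ball of radius $2^r\delta$ covers $\mathcal F$. Thus $N(\delta,\mathcal F,\rho)\leq\prod_{k<r}P_k$, and some $k$ satisfies $\log P_k\geq r^{-1}\log N(\delta,\mathcal F,\rho)$. Apply Lemma \ref{LEM6} at the scale $2^k\delta$, with arbitrarily large finite sets if $P_k=\infty$. Finally, take the supremum over $\rho$.
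\finish

\textbf{Proof of Lemma \ref{LEM2}:} Let $G$ be the real or the imaginary part of $\hat h$, where $h\in\mathcal B_p$. The function $F(\xi)=V_p(G;(-\infty,\xi])^p$ is nondecreasing with values in $[0,1]$, and $|G(\xi)-G(\xi')|^p\leq|F(\xi)-F(\xi')|$. Thus $G=\varphi\circ F$, where $\varphi$ extends to a H\"older function as in (T5). Approximate $\varphi$ by $\varphi_1$ within $\delta$, and $F$ by $F_1$ within $\delta^p$. By Jensen's inequality,
\[
\|G-\varphi_1\circ F_1\|_\rho\leq\|F-F_1\|_\rho^{1/p}+\delta\leq2\delta .
\]
There are at most $\exp(C\delta^{-p})$ pairs $(\varphi_1,F_1)$. Combining the two parts and moving the centers into the class changes only the constants.
\finish

\textbf{Proof of Theorem \ref{THM2}:} The upper bound follows from Theorem \ref{THM1} and Lemma \ref{LEM2}, with $\delta=\ell^{-1/(2+p)}$.

For the lower bound, let $w$ be the convolution of two uniform densities on $[0,2\pi]$. Then $\hat w(0)=1$, $\hat w$ vanishes at the other integers, and $|\hat w|+|\hat w'|\leq C/(1+\xi^2)$. For $v\in\{0,1\}^m$, consider the Riesz product
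\[
h_v(t)=w(t)\prod_{j=1}^m\big(1+v_jm^{-1/p}\cos(3^jt)\big)=w(t)\sum_kc_ke^{ikt}.
\]
Signed sums of distinct powers of three are distinct. Therefore $c_0=1$, $c_{3^j}=v_jm^{-1/p}/2$, and $\sum_k|c_k|^p\leq(1+1/m)^m\leq e$. We have $\hat h_v(\xi)=\sum_kc_k\hat w(\xi-k)$, so $\hat h_v(k)=c_k$. Since $h_v\geq0$, its gain is one. The decay of $\hat w$ and H\"older's inequality give $\|\hat h_v\|_p+\|\hat h_v'\|_p\leq C$.

For real $x,x'$, we have $|x-x'|^p\leq2^{p-1}\big||x|^{p-1}x-|x'|^{p-1}x'\big|$. Hence every real $C^1$ function satisfies $V_p(G)^p\leq2^{p-1}p\int|G|^{p-1}|G'|$. It follows that $\|h_v\|_{(p)}\leq C_0$, with $C_0$ independent of $m$ and $v$.

Apply Lemma \ref{LEM6} to the systems $h_v/C_0$, $v\in\mathcal C_m$, with $\rho$ uniform on $\{3,\ldots,3^m\}$. Their distances are of order $m^{-1/p}$, with ratios at most $\sqrt8$. This gives $R_\ell(\mathcal B_p)\geq c\min\{m^{-2/p},\sigma^2m/\ell\}$. Take $m=8\lceil\ell^{p/(2+p)}\rceil$.
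\finish

\textbf{Proof of Lemma \ref{LEM3}:} Replacing $u$ with $u(T\,\cdot)$ and $g$ with $D_Tg$, and rescaling $\rho$ accordingly, we may assume that $T=1$. Put $\alpha=1/p-1/2$, fix $\theta\in(p/2,1)$, and define $q$ by $1/2-1/q=\theta\alpha$. Then $2<q<\infty$ and $1/p+1/q>1$. The conjugate exponent $q'$ satisfies
\begin{equation}\label{EQ7}
\frac1{q'}=\frac12+\theta\alpha=\frac\theta p+\frac{1-\theta}2 .
\end{equation}

\emph{Frequency bands.} The dyadic quantiles of $\rho$ define nested partitions $\mathcal I_j$ of $\R$ into $m=2^j$ intervals of mass $1/m$. Let $u_I$ have Fourier transform $1_I\hat u$. Let $W_I(t)$ be the $q$-variation of $\xi\mapsto S_\xi u(t)$ over $I$, and put $W=W_\R$. Almost everywhere,
\begin{equation}\label{EQ8}
|u_I|\leq W_I,\qquad \sum_{I\in\mathcal I_j}W_I^q\leq W^q .
\end{equation}
Since $\rho$ dominates the input, $\|u_I\|_2^2\leq1/m$. Moreover, $\|u\|_k\leq1$ for every $k$. Applying (T1) to $u_I$ and to $u$, we obtain
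\begin{equation}\label{EQ9}
\|W_I\|_2\leq Cm^{-1/2},\qquad \|W\|_k\leq C_{q,k}\quad(2\leq k<\infty).
\end{equation}

\emph{A moment bound.} Define random vectors indexed by $I\in\mathcal I_j$:
\[
X^j_I=\ell^{-1/2}\sum_i\epsilon_iu_I(t_i),\qquad Y^j_I=\ell^{-1/2}\sum_i|\epsilon_i|W_I(t_i).
\]
Let $U$ be either $X^j$ or $Y^j-\E Y^j$. We claim that
\begin{equation}\label{EQ10}
\big\|\,|U|_q\big\|_{3,\Pb}\leq C\min\{m,\ell\}^{-\theta\alpha}.
\end{equation}
Rosenthal's inequality in each coordinate, together with (\ref{EQ8}) and (\ref{EQ9}), gives
\[
\E|U|_q^q\leq C\sum_{I\in\mathcal I_j}\big(\|W_I\|_2^q+\ell^{1-q/2}\|W_I\|_q^q\big)\leq C\big(m^{1-q/2}+\ell^{1-q/2}\big).
\]
This bounds $\E|U|_q$ by the right hand side of (\ref{EQ10}). Now let $k=\max\{3,q\}$, and write $U=\sum_iU_i$ as a sum of independent centered vectors. By (\ref{EQ8}) and (\ref{EQ9}),
\[
\big\|\max_i|U_i|_q\big\|_{k,\Pb}\leq2\ell^{1/k-1/2}\|\epsilon_1\|_{k,\Pb}\|W\|_k\leq C\ell^{-\theta\alpha}.
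\]
The Hoffmann-J{\o}rgensen inequality proves (\ref{EQ10}).

\emph{Decomposition of the output.} Let $n$ be the smallest nonnegative integer with $2^{n\theta\alpha}\geq\ell$. Then $2^n\geq\ell$ and $n\leq C\log(2\ell)$. For $g\in\mathcal A_\delta$, let $c_I$ be the $\rho$-average of $\hat g$ over $I$. Put $a^0_\R=c_\R$. For $I\in\mathcal I_j$ with parent $I'\in\mathcal I_{j-1}$, put $a^j_I=c_I-c_{I'}$. Telescoping gives
\[
g\ast u=\sum_{j=0}^n\sum_{I\in\mathcal I_j}a^j_Iu_I+\sum_{I\in\mathcal I_n}(g\ast u_I-c_Iu_I).
\]
For almost every $t$, each term of the last sum satisfies
\[
|(g\ast u_I-c_Iu_I)(t)|\leq CV_p(\hat g;I)\,W_I(t).
\]
For bounded $I$, this follows from (T2), since the term equals $\int_I(\hat g-c_I)\,dS_\xi u(t)$ and $|\hat g-c_I|\leq V_p(\hat g;I)$ on $I$. For unbounded $I$, truncate the interval and pass to an almost everywhere convergent subsequence.

We have $\sum_{I\in\mathcal I_n}V_p(\hat g;I)^p\leq2^p$ and $q'>p$. Therefore, H\"older's inequality gives, almost surely,
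\begin{equation}\label{EQ11}
\sqrt\ell\,|Z(g)|\leq\sum_{j=0}^n|a^j|_{q'}|X^j|_q+C|Y^n|_q .
\end{equation}
The coefficients $a^j$ are the values of a martingale difference of $\hat g$ in $L^2(\rho)$, so $|a^j|_2\leq\delta\sqrt m$. We also have $|a^j|_p\leq4$, since $|a^j_I|\leq V_p(\hat g;I')$ for $j\geq1$ and $|a^0_\R|\leq1$. By (\ref{EQ7}),
\begin{equation}\label{EQ12}
|a^j|_{q'}\leq4\min\big\{m^{\theta\alpha}\delta\sqrt m,\ (\delta\sqrt m)^{1-\theta},\ 1\big\}.
\end{equation}

\emph{Summation.} Put $m_0=\delta^{-p}\leq\ell^{p/(2+p)}$, so that $m_0^{-\alpha}=\delta\sqrt{m_0}=\delta^{1-p/2}$. Insert (\ref{EQ12}) in (\ref{EQ11}). The right hand side then no longer depends on $g$, and (\ref{EQ10}) bounds its $L^3$ norm term by term.
\begin{itemize}
\item A level with $m\leq m_0$ contributes at most $C\delta\sqrt m$. These terms sum to at most $Cm_0^{-\alpha}$.
\item A level with $m_0<m\leq\ell$ contributes at most
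\[
C(\delta\sqrt m)^{1-\theta}m^{-\theta\alpha}=Cm_0^{-\alpha}(m/m_0)^{1/2-\theta/p}.
\]
Since $\theta>p/2$, these terms also sum to at most $Cm_0^{-\alpha}$.
\item A level with $m>\ell$ contributes at most $C\ell^{-\theta\alpha}$. So does the last term of (\ref{EQ11}), because (\ref{EQ9}) gives $|\E Y^n|_q\leq C\sqrt\ell\,2^{-n\theta\alpha}\leq C\ell^{-1/2}$. The total is at most $C\ell^{-\theta\alpha}\log(2\ell)\leq Cm_0^{-\alpha}$, since $\theta>p/(2+p)$.
\end{itemize}
Hence $\sqrt\ell\,\Lambda(\mathcal A_\delta)\leq C\delta^{1-p/2}$.
\finish

\textbf{Proof of Theorem \ref{THM3}:} Let $\rho$ dominate the input, and put $\delta=\ell^{-1/(2+p)}$. Then $\delta^2=\nu$ and $\delta^{-p}=\ell\nu\geq1$. Lemma \ref{LEM3} gives $\Lambda(\mathcal A_\delta)\leq C\nu$. By Lemma \ref{LEM2}, the class $A\mathcal B_p$ has an $A\delta$-net $\mathcal G=-\mathcal G$ of log-size at most $C\ell\nu$.

Every $g$ with $\|g\|_*\leq1$ can be written as $g=g_1+g_2$, with $g_1\in\mathcal G$ and $g_2\in A\mathcal A_\delta$. By (\ref{EQ2}), $\|g_2\|_u^2\leq A^2\nu$. Moreover,
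\[
\|g\|_u^2\leq2\|g_1\|_u^2+2\|g_2\|_u^2,\qquad \|g\|_\bt^2\geq\tfrac12\|g_1\|_\bt^2-\|g_2\|_\bt^2 .
\]
With $M$ as in Lemma \ref{LEM5}, for $s=1$ and $B=A$, it follows that
\[
Q\leq M+A^2\nu+\sup_{g_2\in A\mathcal A_\delta}\Big(\tfrac12\big|\|g_2\|_\bt^2-\|g_2\|_u^2\big|+2|Z(g_2)|\Big).
\]
Lemma \ref{LEM5} and (T4) give $\|Q\|_{3,\Pb}\leq C\nu$. Now apply Lemma \ref{LEM7}.
\finish

\textbf{Proof of Lemma \ref{LEM4}:} We first estimate the variation of a single chirp. Let $w\geq0$ be smooth, with compact support in $(0,\min_it_i)$ and $\int w=1$. Let $F_M$ be the Fourier transform of $w(s)e^{iMs^2}$. For $M>0$, completing the square gives
\[
F_M(2Mx)=\sqrt{\pi/M}\;e^{i\pi/4}e^{-iMx^2}w_M(x),\qquad \widehat{w_M}(\xi)=e^{-i\xi^2/(4M)}\hat w(\xi).
\]
As $M\to\infty$, we have $w_M\to w$ in the Schwartz space.

On any interval $[a,b]$, we have $|e^{-iMb^2}-e^{-iMa^2}|^2\leq4M\int_a^b|x|\,dx$. Compare $w_M$ with its value at a point of $[a,b]$ where $|w_M|$ is smallest. This shows that the increment of $e^{-iMx^2}w_M(x)$ over $[a,b]$ has modulus at most
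\[
\int_a^b|w_M'|+\Big(4M\int_a^b|x|\,|w_M(x)|^2dx\Big)^{1/2}.
\]
Sum the squares over a partition and use Minkowski's inequality. Since $V_2(F_{-M})=V_2(F_M)$, we obtain
\begin{equation}\label{EQ13}
\limsup_{|M|\to\infty}V_2(F_M)\leq\Big(4\pi\int s\,w(s)^2ds\Big)^{1/2}.
\end{equation}
The right hand side can be made arbitrarily small. Indeed, the density $w(s)=1/(Ls)$ on $[e^{-L}s_0,s_0]$, where $s_0<\min_it_i$, has $\int s\,w^2=1/L$, and it can be smoothed.

We now construct $g$. By homogeneity and convexity, it suffices to treat each of the finitely many $v\in\{-1,1\}^\ell$. Choose a smooth function $\beta\geq0$ on $(\R/2\pi\mathbb Z)^\ell$, with mean $1/2$, supported where $v_i\cos x_i>0$ for all $i$. Put
\[
\Phi(x)=\beta(x)-\beta(x_1+\pi,\ldots,x_\ell+\pi).
\]
The two terms have disjoint supports. Hence $|\Phi|$ is smooth with mean one, and $\Phi(x)\sgn\cos x_i=v_i|\Phi(x)|$ for every $i$. The Fourier coefficients $\Phi_k$ are absolutely summable, and they vanish unless $n(k)=k_1+\cdots+k_\ell$ is odd. Define
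\[
f(s)=w(s)\,\Phi\big(N(t_1-s)^2,\ldots,N(t_\ell-s)^2\big).
\]
Then $(f\ast u_N)(t_i)=v_i\|f\|_1$ for every $i$.

For $k\in\mathbb Z^\ell\setminus\{0\}$, the polynomial $P_k(s)=\sum_ik_i(t_i-s)^2$ is not constant, because $\sum_ik_it_i\neq0$. Hence $\int we^{iNP_k}\to0$ as $N\to\infty$. Expanding $|\Phi|$ in its Fourier series, we find that $\|f\|_1\to1$.

Likewise, $f=\sum_k\Phi_k\,we^{iNP_k}$. The Fourier transform of $we^{iNP_k}$ is a translate of $F_{Nn(k)}$, multiplied by a constant of modulus one. Since $n(k)\neq0$ in every nonzero term,
\[
V_2(\hat f)\leq\Big(\sum_k|\Phi_k|\Big)\sup_{|M|\geq N}V_2(F_M).
\]
The function $\Phi$ does not depend on $w$. By (\ref{EQ13}), we can choose $w$ so that $V_2(\hat f)\leq\eta/2$ for all large $N$. Take $g=f/\|f\|_1$.
\finish

\textbf{Proof of Theorem \ref{THM4}:} The instants are almost surely linearly independent over $\mathbb Q$. Take $N$ as large as Lemma \ref{LEM4} requires. Let $v_i=(h^*\ast u_N)(t_i)$, so that $\|h^*\|_1\geq|v|_\infty$. The interpolant $g$ of $v$ has the same loss as $h^*$, and $V_p\leq V_2$. Therefore,
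\[
\|h^*\|_1+V_p\big(\widehat{h^*}\big)\leq\|g\|_{(p)}+\tau\leq(1+\eta)|v|_\infty+\tau .
\]
Thus $\sup|\widehat{h^*}|\leq\eta|v|_\infty+\tau$. Comparison with the zero system gives $|y-v|_2^2+\lambda|v|_\infty^2\leq|y|_2^2+\lambda\tau^2$, so $|v|_\infty\leq\max\{\tau,2|y|_2\}$. This proves the first claim.

The functions $\omega e^{-\omega t}$ form an approximate identity, so we can choose $\omega_N$ with $\|h_N\|_{u_N}\to1$. The data satisfy $|y|_2\leq\sqrt\ell+\sigma|\epsilon|_2$ for all $N$, and $\|h^*\|_{u_N}\leq\sup|\widehat{h^*}|$ by (\ref{EQ2}). Since $\eta$ is arbitrary, $\liminf_N\|h^*-h_N\|_{u_N}\geq1-2\tau$ almost surely. Fatou's lemma gives the second claim.
\finish

\textbf{Proof of Theorem \ref{THM5}:} By the closed graph theorem, $\|h\|_1\leq A\|h\|_{\mathcal H}$ for some $A$. By (\ref{EQ5}), also $\|h\|_1\leq A\|h\|_K$.

(a) Since $\mathcal B_K$ is invariant under changes of time scale, we may assume that $T=1$. The unit ball of $\mathcal H$ is weakly compact in $L^1$. By the Dunford-Pettis theorem, for each $\eta>0$ there is $L_\eta\geq1$ such that every $h$ in this ball splits as
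\[
h=h_1+h_2,\qquad |h_1|\leq L_\eta1_{[0,L_\eta]},\qquad\|h_2\|_1\leq\eta .
\]
Put $z(s)=\ell^{-1}\sum_i\epsilon_iu(t_i-s)$, so that $Z(g)=\int g(s)z(s)\,ds$. By (\ref{EQ5}),
\begin{equation}\label{EQ14}
\sup_{g\in\mathcal B_K}|Z(g)|\leq L_\eta^2\,\sup_{r>0}\frac1r\int_0^r|z(s)|\,ds+\frac\eta\ell\sum_i|\epsilon_i| .
\end{equation}
Let $x_i(s)\in[0,1)$ be the fractional part of $t_i-s$, and define
\[
\bar z(s)=\sup_{0\leq x\leq1}\Big|\frac1\ell\sum_{i:\,x_i(s)<x}\epsilon_iu(x_i(s))\Big| .
\]
For $0\leq s\leq1$, the choice $x=1-s$ shows that $|z(s)|\leq\bar z(s)$. For $s>1$, we have $z(s)=0$. The process $\bar z$ is stationary, because a common rotation of the instants preserves their joint law. Conditionally on the instants, Doob's inequality gives $\|\bar z(0)\|_{3,\Pb}\leq C\ell^{-1/2}$. The maximal ergodic theorem in $L^3$ and (\ref{EQ14}) now give
\[
\Lambda(\mathcal B_K)\leq C\nu_\ell,\qquad \nu_\ell:=\inf_{\eta>0}\big(\eta+L_\eta^2\ell^{-1/2}\big)\longrightarrow0 .
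\]
Finally, $Q\leq\sup_{g\in\mathcal B_K}\big(\frac12|\|g\|_\bt^2-\|g\|_u^2|+2|Z(g)|\big)$. By (T4), $\|Q\|_{3,\Pb}\leq C\nu_\ell$, and Lemma \ref{LEM7} applies.

(b) The seminorm $h\mapsto V_1(\hat h)$ is finite on $\mathcal H$ and is a supremum of continuous seminorms. It is therefore bounded, by the uniform boundedness principle. By (\ref{EQ5}) and invariance under $D_\omega$, we get $\|h\|_{(1)}\leq C\|h\|_K$. Apply Theorem \ref{THM3} with $p=1$.

(c) Take $\phi\in\mathcal H$ of unit norm, and put $\psi=(D_2\phi-\phi)/2\in\mathcal B_K$. Then $\hat\psi$ vanishes at zero and at infinity. It does not vanish identically, since otherwise $\hat\phi(\xi)=\hat\phi(2^k\xi)\to0$ for all $\xi\neq0$. Choose $\xi_0>0$ with $b=|\hat\psi(\xi_0)|^2>0$.

For $j=1,\ldots,m$, put $\psi_j=D_{r^j}\psi\in\mathcal B_K$, and let $\rho$ be uniform on the points $r^j\xi_0$. As $r\to\infty$, uniformly in $x\in\R^m$,
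\begin{equation}\label{EQ15}
\Big\|\sum_jx_j\hat\psi_j\Big\|_\rho^2=(1+o(1))\,\frac bm\,|x|_2^2 .
\end{equation}
For large $r$, Lemma \ref{LEM6} applies to the systems $m^{-1}\sum_jv_j\psi_j\in\mathcal B_K$, $v\in\mathcal C_m$. It gives $R_\ell(\mathcal B_K)\geq c\min\{m^{-2},\sigma^2m/\ell\}$. Take $m=8\lceil\ell^{1/3}\rceil$.

For linear estimators, let $m=\lceil\sqrt\ell\rceil$. By (\ref{EQ15}) and Lemma \ref{LEM1}, there is a binary input such that
\[
\frac b{4m}|x|_2^2\leq\Big\|\sum_jx_j\psi_j\Big\|_u^2\leq\frac bm|x|_2^2,\qquad\forall x\in\R^m .
\]
The risk of a linear estimator at $h_0=\sum_jx_j\psi_j$ is a quadratic function of $x$. Its average over the $2m$ systems $\pm\psi_j$ therefore equals its average under the Gaussian prior with mean zero and covariance $\mathbf I/m$. Under this prior, the posterior covariance of $x$ is $\mathbf P^{-1}$, where
\[
\mathbf P=m\mathbf I+\sigma^{-2}\mathbf A^T\mathbf A,\qquad \mathbf A_{ij}=(\psi_j\ast u)(t_i).
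\]
We have $\E\tr\mathbf P\leq m^2+b\ell/\sigma^2$ and $\tr\mathbf P^{-1}\geq m^2/\tr\mathbf P$. By Jensen's inequality, the average risk is at least
\[
\frac b{4m}\,\E\tr\mathbf P^{-1}\geq\frac{bm}{4(m^2+b\ell/\sigma^2)}\geq c\,\ell^{-1/2}.
\]
\finish

\end{document}
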